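\documentclass[12pt]{amsart}
\usepackage{amssymb,amsmath}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\newcommand{\T}{\mathbb T}
\DeclareMathOperator{\tr}{tr}

\begin{document}
\title[Meyer wavelets and projective modules]
{Meyer wavelets, the number of wavelets, and projective modules
over crystallographic groups}
\author{Claude}
\date{Autonomous unpublished manuscript}
\subjclass{Primary 42C40; Secondary 46L80, 20H15}

\begin{abstract}
Let $\Gamma$ be a crystallographic group acting on $\R^n$, let $A$ be a dilation matrix with $A\Gamma A^{-1}\subset\Gamma$, and let $q=|\det A|$. We determine which pairs of finitely generated projective $C^*(\Gamma)$-modules are the scaling and wavelet modules of a multiresolution analysis. Every such pair is realized by functions with smooth compactly supported Fourier transforms. We deduce that the number of well-localized orthonormal wavelets for $(\Gamma,A)$ is a multiple of the order $\nu$ of the unit in a quotient of $K_0(C^*(\Gamma))$, and that $q-1$ and all large multiples of $\nu$ are attained by Meyer wavelets. When $\Gamma=\Z^n\rtimes P$ and $A$ commutes with $P$ we compute $\nu$, which can be less than $q-1$. As a special case, every integer dilation matrix, in every dimension, has a family of $q-1$ Meyer wavelets.
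\end{abstract}
\maketitle

The passage from filters to wavelets has an algebraic half and an analytic half. The algebraic half is to complete a low-pass filter to a unitary matrix. Packer and Rieffel \cite{PR1} recognized this as a cancellation problem for projective modules over $C(\T^n)$. They left open the analytic half, which is to find filters that really produce good scaling functions. Later, multiresolution analyses with non-free modules were constructed for special dilation matrices \cite{PR2}, \cite{Pa}, and R\o ysland \cite{Ro} gave sufficient conditions for completing a filter with a finite symmetry group. Here we solve the analytic half, up to homotopy of the filter, for all integer dilations and all crystallographic symmetry groups.

Two questions in the literature depend on this. The first concerns {\bf Meyer wavelets}, that is, orthonormal wavelets whose Fourier transforms are smooth and compactly supported. Let $A$ be an integer dilation matrix with $|\det A|=q$. For each finite $r$ it has a family of $q-1$ wavelets which are $r$-regular \cite{Bo2}. Bownik and Speegle \cite{BS} showed that it has $q-1$ Meyer wavelets if $n=2$. Bownik \cite{Bo3} obtained Meyer wavelets in every dimension by allowing more generators, and he records the problem of attaining the minimal number as open for $n\geq3$.

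The second question is how many wavelets are needed. For the translation group $\Z^n$, the arguments of Lemari\'e-Rieusset \cite{Le} and Auscher \cite{Au} show that well-localized wavelets come in multiples of $q-1$. One can enlarge $\Z^n$ to a crystallographic group $\Gamma$, so that wavelets are rotated and reflected as well as translated \cite{GL}, \cite{MT}, \cite{MQ}. Without localization, one wavelet then suffices for every plane group and every integer scalar dilation \cite{Mer}. With localization there is again a restriction, but the rule of multiples of $q-1$ is false. The reason is that a free wavelet module can come from a scaling module which is not free.

The first two sections set up the framework. We show there that well-localized wavelets determine projective $C^*(\Gamma)$-modules $X$ and $Y$ with
$$A_*X\;\cong\;X\oplus Y,$$
where $A_*$ is restriction to the subgroup $A\Gamma A^{-1}$. We also find a second necessary condition, which involves only the multiplicities of representations in the fibers of $X$. We express it by saying that $X$ ``drains''. In Section 3 we prove our main theorem: these two conditions are sufficient, and they even yield a multiresolution analysis of Meyer type. No inequality between $n$, $q$ and the ranks is required. This answers the first question.

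In Section 4 we answer the second. There are $L$ well-localized wavelets exactly when the equation above, with $Y$ free of rank $L$, has a solution $X$ whose fiber at $0$ contains the trivial representation. Apart from finitely many values of $L$, this is decided by $K_0$. When $\Gamma=\Z^n\rtimes P$ and $A$ commutes with $P$ we evaluate the $K_0$ condition, and for $n\leq3$ we list all possible $L$. We also show that, for dilation by an integer $m\geq2$, some compatible crystallographic group has a single well-localized wavelet exactly when $(n,m)$ is $(1,2)$, $(1,3)$ or $(2,2)$.

Our method is to build a discontinuous filter and then smooth it. This has a precedent in the smoothing of wavelet sets \cite{HWW}. The idea of placing the discontinuities on a set which no orbit visits often comes from the small boundary property in topological dynamics \cite{Li}. All functions are allowed to be complex-valued.

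\section{Crystallographic groups, equivariant bundles, and projective modules}

Let $\Gamma$ be a group of affine maps $x\mapsto gx+t$ of $\R^n$ whose translations are exactly $\Z^n$, and whose linear parts form a finite group $P\subset GL_n(\Z)$. Let $A$ be an integer matrix whose eigenvalues all have modulus greater than $1$. We assume that $\alpha(\gamma)=A\gamma A^{-1}$ maps $\Gamma$ into itself. Then $APA^{-1}=P$, and $\alpha(\Gamma)$ has index $q=|\det A|$. On $L^2(\R^n)$ put
$$\pi(\gamma)f=f\circ\gamma^{-1},\qquad Df=q^{1/2}f\circ A,$$
so that $\pi(\gamma)D=D\pi(\alpha(\gamma))$.

Set $B=A^T$. An element $\gamma$ with linear part $g$ acts on frequencies $\zeta\in\R^n$, and on $\T^n=\R^n/\Z^n$, by $\gamma\cdot\zeta=g\cdot\zeta=(g^T)^{-1}\zeta$. We write $\Gamma_\xi$ for the stabilizer of $\xi\in\T^n$. Choose $\sigma<1$ larger than the spectral radius of $B^{-1}$. The norm
$$|\zeta|=\sum_{j\geq0}\sum_{g\in P}\sigma^{-j}\|g\cdot B^{-j}\zeta\|$$
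is $P$-invariant, and $|B^{-1}\zeta|\leq\sigma|\zeta|$. A {\bf small ball} is an open ball about $0$ for this norm whose closure embeds in $\T^n$. We identify it with its image.

A {\bf $\Gamma$-bundle} is a Hermitian vector bundle $X$ over $\T^n$ with a unitary action of $\Gamma$ covering the action above, such that $t\in\Z^n$ acts on $X_\xi$ as $e^{-2\pi i\langle\xi,t\rangle}$. By Swan's theorem and averaging over $P$, the modules of sections of $\Gamma$-bundles are exactly the finitely generated projective $C^*(\Gamma)$-modules. We use the two languages interchangeably. Translations act trivially on bundle maps, so any bundle map can be made equivariant by averaging over $P$. In particular we may take all bundles, isometries and isomorphisms to be smooth.

We write $F$ for the bundle of the free module $C^*(\Gamma)$. It has rank $|P|$, and every element of $\Gamma_\xi\setminus\Z^n$ has trace $0$ on $F_\xi$. For any $\Gamma$-bundle $X$ put
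$$(A_*X)_\xi=\bigoplus_{B\eta=\xi}X_\eta,$$
with $\gamma$ acting as $\alpha(\gamma)$. On modules this is restriction along $\alpha$, so $A_*F\cong F^q$. The same formula defines $A_*$ on bundle maps.

A {\bf filter} is an equivariant isometry $S:X\to A_*X$. Its components are maps $m(\eta):X_{B\eta}\to X_\eta$. If $\Gamma=\Z^n$ and $X$ is the trivial line bundle, this is a function with $\sum_{B\eta=\xi}|m(\eta)|^2=1$. The matrix completion problem of \cite{PR1} then asks whether the complement of the range of $S$ is free.

Let $E$ be the trivial line bundle over $\R^n$, on which $\gamma:x\mapsto gx+t$ acts by
$$(\zeta,c)\mapsto(g\cdot\zeta,\;e^{-2\pi i\langle g\cdot\zeta,t\rangle}c).$$
The Fourier transform identifies $L^2(\R^n)$ equivariantly with the space of $L^2$-sections of the Hilbert bundle $H$ over $\T^n$ with fibers
$$H_\xi=\bigoplus_{\zeta\in\xi+\Z^n}E_\zeta=\ell^2(\xi+\Z^n).$$
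We identify $A_*H$ with $H$ by relabelling the coordinate $\zeta$ as $B\zeta$. This is equivariant. If $V\subset L^2(\R^n)$ is the space of $L^2$-sections of a subbundle $X\subset H$, then $DV$ is that of $A_*X$.

\section{Wavelets and the modules which they determine}

\begin{definition}
A {\bf multiresolution analysis} is a continuous $\Gamma$-invariant subbundle $X\subset H$ of finite rank such that $X\subset A_*X$ and $\bigcup_jD^jV_0$ is dense, where $V_0$ is the space of $L^2$-sections of $X$. Its {\bf scaling module} is $X$, and its {\bf wavelet module} is $Y=A_*X\ominus X$. It is of {\bf Meyer type} if $X$ is smooth and all its fibers are supported in one bounded subset of $\R^n$.
\end{definition}

This is an equivariant form of the projective multiresolution analyses of \cite{PR2}. In the Meyer case $\bigcap_jD^jV_0=0$, so $L^2(\R^n)$ is the orthogonal sum of the spaces $D^jW_0$, where $W_0$ consists of the $L^2$-sections of $Y$. Also, the smooth sections of $X$ and $Y$ are then functions with Fourier transform in $C_c^\infty$.

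\begin{definition}
Functions $\psi_1,\dots,\psi_L$ form a {\bf wavelet family} for $(\Gamma,A)$ if the $D^j\pi(\gamma)\psi_i$, for $j\in\Z$, $\gamma\in\Gamma$ and $1\leq i\leq L$, form an orthonormal basis of $L^2(\R^n)$. The family is {\bf well localized} if each $\hat\psi_i$ is H\"older continuous and is $O(|\zeta|^{-n/2-\varepsilon})$ for some $\varepsilon>0$.
\end{definition}

Thus a multiresolution analysis of Meyer type with $Y\cong F^L$ gives a family of $L$ Meyer wavelets. In the other direction we have the following form of the argument in \cite{Le} and \cite{Au}.

\begin{proposition}\label{wav}
Every well-localized wavelet family $\psi_1,\dots,\psi_L$ for $(\Gamma,A)$ comes from a multiresolution analysis with wavelet module $F^L$.
\end{proposition}

\begin{proof}
Let $f_i$ run over the functions $\pi(\gamma)\psi_l$, with $\gamma$ in a set of representatives for $\Gamma/\Z^n$. They form a wavelet family for $(\Z^n,A)$. Their Fourier transforms are an orthonormal frame for a continuous subbundle $Y\cong F^L$ of $H$. Let $W_0$ be its space of $L^2$-sections. The spaces $D^jW_0$ with $j\geq0$ are $\Gamma$-invariant, and so is the orthogonal complement $V_0$ of their sum. The projection onto $V_0$ acts on $H_\xi$ by the matrix
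$$Q(\zeta,\zeta')=\delta_{\zeta\zeta'}-\sum_{\substack{j\geq0\\ \zeta-\zeta'\in B^j\Z^n}}\;\sum_i\hat f_i(B^{-j}\zeta)\overline{\hat f_i(B^{-j}\zeta')}.$$
Off the diagonal this is a finite sum. On the diagonal it converges almost everywhere, which forces $\hat f_i(0)=0$. By H\"older continuity it then converges locally uniformly. So all entries are continuous.

Every orthonormal wavelet family satisfies Calder\'on's identity
$$\sum_{j\in\Z}\sum_i|\hat f_i(B^j\zeta)|^2=1\quad\text{a.e.}$$
(see \cite{Bo1}). Hence $Q(\zeta,\zeta)=\sum_{j\geq1}\sum_i|\hat f_i(B^j\zeta)|^2=O(|\zeta|^{-n-2\varepsilon})$. Since $|Q(\zeta,\zeta')|^2\leq Q(\zeta,\zeta)Q(\zeta',\zeta')$, the matrix $Q$ depends continuously on $\xi$ in Hilbert--Schmidt norm. It is therefore the projection onto a continuous subbundle $X$ of finite rank. Finally $DV_0=V_0\oplus W_0$, and $\bigcup_jD^jV_0$ is dense.
\end{proof}

We come to the second necessary condition. The representations of $\Gamma_\xi$ on which $\Z^n$ acts by the character attached to $\xi$ are completely reducible. For two of them we write $M\leq M'$ if $M$ embeds in $M'$. We write $M\wedge M'$ for the representation in which each irreducible has the smaller of its two multiplicities.

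Suppose that $X_0$ contains the trivial representation of $\Gamma$, and let $U$ be a small ball. For $\zeta\in U$ the finite group $\Gamma_\zeta/\Z^n$ acts on $\operatorname{Hom}(E,X)$ along the segment from $0$ to $\zeta$, with constant multiplicities. So $E_\zeta\leq X_\zeta$. Put $M_0(\xi)=E_\xi$ for $\xi\in U$, put $M_0(\xi)=0$ otherwise, and define
\begin{equation}\label{rec}
M_{k+1}(\xi)=X_\xi\wedge(A_*M_k)(\xi).
\end{equation}
Here $(A_*M_k)(\xi)=\bigoplus_{B\eta=\xi}M_k(\eta)$ is understood as a sum of induced representations, one for each orbit of $\alpha(\Gamma_\xi)$ on the points $\eta$. Since $B^{-1}U\subset U$ we have $M_0\leq M_1$. Hence $M_k(\xi)$ increases with $k$ and is eventually constant.

\begin{definition}
The bundle $X$ {\bf drains} if $X_0$ contains the trivial representation and if, for every small ball $U$ and every $\xi$, we have $M_k(\xi)\cong X_\xi$ for large $k$.
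\end{definition}

If $\Gamma_\xi=\Z^n$, then the same is true at all preimages of $\xi$, and induction gives
\begin{equation}\label{free}
\dim M_k(\xi)=\min\bigl(\operatorname{rank}X,\;\#((\xi+\Z^n)\cap B^kU)\bigr).
\end{equation}
So the condition can fail only at points with some symmetry.

\begin{proposition}\label{nec}
The scaling module of any multiresolution analysis drains.
\end{proposition}

\begin{proof}
Let $s(\zeta)$ be the diagonal entry at $\zeta$ of the projection onto $X$. If $\hat f$ has compact support and $j$ is large, then the projection of $f$ onto $D^jV_0$ has squared norm $\int|\hat f(\zeta)|^2s(B^{-j}\zeta)\,d\zeta$. Density and continuity give $s(0)=1$. So $X_0$ contains the invariant vector $\delta_0$.

Let $r_k$ be restriction to the coordinates in $B^kU$. Then $r_0X_\xi\leq M_0(\xi)$. The representation $r_{k+1}X_\xi$ is a quotient of $X_\xi$, and it lies in $\bigoplus_{B\eta=\xi}r_kX_\eta$ because $X\subset A_*X$. By induction $r_kX_\xi\leq M_k(\xi)$. Since $X_\xi$ is finite-dimensional, $r_k$ is injective on it for large $k$.
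\end{proof}

The existence of a filter does not imply that $X$ drains, even if $X_0$ has an invariant vector. Take $n=1$, $A=2$ and $\Gamma=\Z\rtimes\{\pm1\}$. Let $X$ have rank $2$, with the reflection acting by the signs $(+,-)$ at $0$ and $(+,+)$ at $1/2$. The signs for $A_*X$ are $(+,+,+,-)$ and $(+,+,-,-)$. So a filter can be chosen at these two points, joined along $[0,1/2]$, and extended by reflection. But $M_{k+1}(0)\leq M_k(0)\oplus X_{1/2}$, and hence no $M_k(0)$ contains the sign representation.

\section{When a pair of modules comes from a multiresolution analysis}

\begin{theorem}\label{main}
Let $\Gamma$ and $A$ be as in Section 1, and let $X$ and $Y$ be finitely generated projective $C^*(\Gamma)$-modules. The following are equivalent.
\begin{enumerate}
\item[(a)] $X$ and $Y$ are isomorphic to the scaling module and the wavelet module of a multiresolution analysis.
\item[(b)] The same holds for a multiresolution analysis of Meyer type.
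\item[(c)] $A_*X\cong X\oplus Y$, and $X$ drains.
\end{enumerate}
In {\rm(b)} the inclusion $X\to A_*X$ can be taken homotopic to any given filter whose range has complement isomorphic to $Y$.
\end{theorem}

By Proposition \ref{nec} it remains to show that (c) implies (b). We first describe the discontinuities which we will allow. A {\bf wall} is a set
$$\{\xi\in\T^n:\langle\xi,k\rangle\equiv\theta \bmod 1\}$$
with $k\in\Z^n\setminus\{0\}$ and $\theta$ {\bf irrational}. No wall contains $0$, and $P$ permutes the walls. The map $B$ carries this wall into the one given by $qA^{-1}k$ and $q\theta$.

\begin{lemma}\label{wall}
Let $Z$ be a finite union of walls, and let $T_0\geq1$. There are an integer $T$ and a neighborhood $Z^+$ of $Z$ such that, for every $\eta\in\T^n$, some $T_0$ consecutive terms of $\eta,B\eta,\dots,B^T\eta$ lie outside $Z^+$.
\end{lemma}

\begin{proof}
Suppose that $Z$ consists of $w$ walls. By van der Waerden's theorem there is a $J$ such that every coloring of $\{0,\dots,J\}$ with $wT_0$ colors has a monochromatic arithmetic progression of length $n+1$. Put $T=J+T_0$.

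Suppose that for each $j\leq J$ some $B^{j+i}\eta$ with $0\leq i<T_0$ lies in $Z$. Color $j$ by such an $i$ together with a wall containing that point. We obtain $a\geq0$, $b\geq1$ and a single wall such that
$$\langle B^{a+lb}\eta,k\rangle\equiv\theta\qquad(0\leq l\leq n).$$
Let $c$ be the characteristic polynomial of $B^b$. It has integer coefficients and $c(B^b)=0$, so $c(1)\theta\equiv0$. But $c(1)$ is a non-zero integer and $\theta$ is irrational, which is a contradiction.

Hence the continuous function $\max_{j\leq J}\min_{i<T_0}\operatorname{dist}(B^{j+i}\eta,Z)$ of $\eta$ is everywhere positive. It has a positive minimum, and this gives $Z^+$.
\end{proof}

Call a subset of $\T^n$ {\bf tame} if its boundary lies in a finite union of walls. The tame sets form a Boolean algebra, which is preserved by $P$ and by taking images under $B$. Small cubes whose faces have irrational coordinates are tame. So every $\xi$ has arbitrarily small $\Gamma_\xi$-invariant tame neighborhoods.

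A bundle map is {\bf piecewise smooth} if it is a finite sum $\sum1_{C_i}w_i$ with $C_i$ tame and $w_i$ smooth. Such maps are closed under products and adjoints. They are also closed under $A_*$. Indeed, a partition of unity reduces us to the case in which $C$ and the support of $w$ lie in a set on which $B$ is injective, and then $A_*(1_Cw)=1_{BC}A_*w$.

For equivariant piecewise smooth projections $e$ and $p$, possibly on different bundles, we write $e\precsim p$ if there is an equivariant piecewise smooth $w$ with $w^*w=e$ and $ww^*\leq p$. The next lemma says that maps of this kind meet no topological obstructions.

\begin{lemma}\label{piece}
Let $X$ and $X'$ be $\Gamma$-bundles. All maps in the following statements are equivariant and piecewise smooth.
\begin{enumerate}
\item[(i)] Let $S:X\to X'$ be a partial isometry, and let $e$ and $p$ be projections on $X$ and $X'$ with $SS^*\leq p$ and $e\precsim p$. Then $S$ extends to a partial isometry $S'$ with $S'S'^*\leq p$ and $e\precsim S'^*S'$.
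\item[(ii)] If $R,R':X\to X'$ are isometries, then $R=\exp(K)R'$ for some skew-adjoint $K$.
\end{enumerate}
\end{lemma}

\begin{proof}
We first reduce to a local problem. Take a finite partition into tame sets, permuted by $P$, on each member $C$ of which the given maps agree with smooth maps. In (i) we include among the given maps one which implements $e\precsim p$. By averaging, we make the smooth maps equivariant for the stabilizer $\Gamma_C$ of the set $C$. They satisfy the given identities on $\overline C$.

Let $\xi\in\overline C$ and $G=\Gamma_C\cap\Gamma_\xi$. It is enough to find smooth $G$-equivariant maps near $\xi$ which solve the problem at the points of $C$. For we may then choose a small tame $\Gamma_\xi$-invariant neighborhood $O$ of $\xi$ which is disjoint from its other translates. The solution on $C\cap O$ extends equivariantly to the invariant tame set $\Gamma\cdot(C\cap O)$. Finitely many such sets cover $\T^n$, and we make them disjoint.

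If $w$ is smooth near $\xi$ and $w(\xi)$ is a partial isometry, put $w^\natural=wf(w^*w)$, where $f=0$ near $0$ and $f(t)=t^{-1/2}$ near $1$. Near $\xi$ this is a smooth partial isometry of constant rank, equal to $w$ at $\xi$. Its range lies in that of $w$, its kernel contains that of $w$, and it is equivariant if $w$ is.

For (i), enlarge $S(\xi)$ to a maximal $G$-equivariant partial isometry $S(\xi)+u$ into $pX'_\xi$. As a representation of $G$, its initial space is $X_\xi\wedge pX'_\xi$. So there is an equivariant partial isometry $v$ from $eX_\xi$ into that space. Extend $u$ and $v$ to smooth $G$-equivariant maps near $\xi$, and put
$$S'=S+\bigl((p-SS^*)u(1-S^*S)\bigr)^\natural,\qquad v'=(S'^*S've)^\natural.$$
On $C$ the map $S'$ is a partial isometry extending $S$, with $S'S'^*\leq p$. There we also have $v'v'^*\leq S'^*S'$ and $v'^*v'\leq e$. Near $\xi$ the last two projections have the same rank, so they are equal.

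For (ii), complete reducibility gives a $G$-equivariant unitary $u$ on $X'_\xi$ with $R(\xi)=uR'(\xi)$. Extend it as before, and put
$$u'=RR'^*+\bigl((1-RR^*)u(1-R'R'^*)\bigr)^\natural.$$
On $C$ near $\xi$ this is unitary, and $u'R'=R$. Let $K=\log u'$, for a branch of the logarithm whose cut misses the spectrum of $u$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{main}]
Assume (c).

\medskip\noindent{\it Step 1: the filter near $0$.}
Extend an invariant unit vector of $X_0$ to a smooth map $E\to X$ near $0$, average over $P$, and normalize. This gives a smooth equivariant isometry $\iota:E\to X$ over a small ball $U_0$. We regard $\iota(\zeta)$ as a unit vector in $X_\zeta$.

Choose a small ball $U$ with $\sigma^{-1}\overline U\subset U_0$, and an invariant tame set $N$ with $U\subset N\subset\sigma^{-1}U$. Then $B^{-1}N\subset N$. Put $p_0=1_N\iota\iota^*$. Define a partial isometry $S_0:X\to A_*X$ with initial projection $p_0$ by
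\begin{equation}\label{zero}
S_0\,\iota(\zeta)=\iota(B^{-1}\zeta)\in X_{B^{-1}\zeta}\qquad(\zeta\in N).
\end{equation}
It is equivariant and piecewise smooth, and $S_0S_0^*\leq A_*p_0$.

\medskip\noindent{\it Step 2: a discontinuous filter.}
In this step all maps are equivariant and piecewise smooth. Call a partial isometry $S:X\to A_*X$ {\bf admissible} if it extends $S_0$ and there are projections
$$p_0\leq p_1\leq\dots\leq p_l=S^*S\quad\text{with}\quad Sp_iS^*\leq A_*p_{i-1}\quad(1\leq i\leq l).$$
Thus $S_0$ is admissible. If $S$ is admissible, then $SS^*\leq A_*(S^*S)$, and any extension $S'$ with $S'S'^*\leq A_*(S^*S)$ is again admissible.

Call a projection $e$ on $X$ {\bf absorbable} if every admissible $S$ has an admissible extension $S'$ with $e\precsim S'^*S'$. There are three rules.
\begin{enumerate}
\item[(A)] The projection $p_0$ is absorbable, and so is any subprojection of an absorbable projection.
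\item[(B)] A finite sum of absorbable projections carried by disjoint sets is absorbable.
\item[(C)] If $e$ is absorbable and $e'$ is a projection on $X$ with $e'\precsim A_*e$, then $e'$ is absorbable.
\end{enumerate}
Rule (A) is clear, and for (B) we extend $S$ once for each summand. For (C), first extend $S$ so that $e\precsim S^*S$. Then $e'\precsim A_*(S^*S)$, and we apply Lemma \ref{piece}(i) with $p=A_*(S^*S)$.

Let $M_k$ be defined by \eqref{rec} for the ball $U$. We claim that for every $k$ and $\xi$ there is an absorbable $e$, smooth near $\xi$, with $M_k(\xi)\leq eX_\xi$. For $k=0$ we take $p_0$ or $0$.

Assume the claim for $k$, and fix $\xi$. For each $P$-orbit which contains a preimage of $\xi$, take a projection given by the claim at a point of that orbit, and cut it down to a small invariant tame neighborhood of the orbit. By (A) and (B) the sum $e$ of these projections is absorbable. The projection $A_*e$ is smooth near $\xi$, and its range at $\xi$ contains a copy of $(A_*M_k)(\xi)$. So there is a $\Gamma_\xi$-equivariant partial isometry $w$ from $X_\xi$ into that range, with initial space isomorphic to $M_{k+1}(\xi)$. Extend $w$ smoothly and equivariantly, and form $w'=((A_*e)w)^\natural$ on a small $\Gamma_\xi$-invariant tame neighborhood of $\xi$. Extend $w'$ to the translates of this neighborhood by equivariance, and by $0$ elsewhere. By (C) the projection $w'^*w'$ is absorbable. This proves the claim for $k+1$.

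Since $X$ drains, each point now has an absorbable projection which equals $1$ near it. By compactness, (A) and (B), the identity is absorbable. Hence there is an admissible {\bf isometry} $R:X\to A_*X$. Let $l$ be the length of its chain, and let $m_R$ denote its components.

Call $\xi_0,\xi_1,\dots$ a {\bf backward orbit} if $B\xi_{j+1}=\xi_j$ for all $j$. Admissibility says that along every backward orbit
\begin{equation}\label{absorb}
m_R(\xi_l)\cdots m_R(\xi_1)X_{\xi_0}\subset p_0X_{\xi_l}.
\end{equation}

\medskip\noindent{\it Step 3: smoothing.}
By (c) there is a filter $R'$ whose range has complement isomorphic to $Y$. We may take it to be smooth without changing its homotopy class. Write $R=\exp(K)R'$ by Lemma \ref{piece}(ii). Let $Z$ be an invariant finite union of walls outside which $K$ is smooth.

Choose a small ball $U_1\subset U$ whose closure misses $Z$. Choose $j_0\geq1$ with $B^{-j_0}N\subset U_1$, and put $T_0=l+j_0$. Let $T$ and $Z^+$ be given by Lemma \ref{wall}. We shrink $Z^+$ so that it is open, invariant and disjoint from $U_1$. Take a smooth invariant real function $\beta$ which is $0$ near $Z$ and $1$ outside $Z^+$, and put
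$$S=\exp(\beta K)R'.$$
This is a smooth filter, homotopic to $R'$, and the complement of its range is isomorphic to $Y$. It equals $R$ outside $Z^+$. Let $m$ denote its components.

Along any backward orbit, some $T_0$ consecutive points among $\xi_0,\dots,\xi_T$ lie outside $Z^+$. The $T_0$ steps which start from these points are governed by $R$. By \eqref{absorb} and \eqref{zero}, they carry every vector either to $0$ or to a multiple of $\iota(\zeta)$ with $\zeta\in U_1$. Because $U_1$ misses $Z^+$ and $B^{-1}U_1\subset U_1$, all later steps obey \eqref{zero}. So for $k>T$ the product $m(\xi_k)\cdots m(\xi_1)$ vanishes unless $\xi_k\in U_1$, and then its range lies in $\mathbb C\,\iota(\xi_k)$.

\medskip\noindent{\it Step 4: the embedding.}
For $k>T$, $v\in X_\xi$ and $\zeta\in\xi+\Z^n$, put
$$(\Phi_kv)(\zeta)=\iota(B^{-k}\zeta)^*\,m(B^{-k}\zeta)\cdots m(B^{-1}\zeta)\,v$$
if $\zeta\in B^kU_1$, and put $(\Phi_kv)(\zeta)=0$ otherwise. The points of $(\xi+\Z^n)\cap B^kU_1$ correspond bijectively to the backward orbits $\xi=\xi_0,\dots,\xi_k$ which end in $U_1$. By Step 3, $\Phi_kv$ therefore lists all the non-zero components of the image of $v$ under the isometry $(A_*^{k-1}S)\cdots(A_*S)S$. Hence $\Phi_k:X\to H$ is an equivariant isometry.

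By \eqref{zero}, $\Phi_{k+1}v$ agrees with $\Phi_kv$ on $B^kU_1$. The two have the same norm, so they are equal. Thus $\Phi=\Phi_k$ does not depend on $k$. Taking $k=T+1$ shows that it has bounded support. Taking $k$ large shows that it is smooth near any given $\zeta$.

The formula for $\Phi$ gives $\Phi=(A_*\Phi)S$. So $\Phi X\subset A_*(\Phi X)$, with complement isomorphic to $Y$. Finally, $\Phi\iota(\zeta)=\delta_\zeta$ for $\zeta\in U_1$. Hence $V_0$ contains every function with spectrum in $U_1$, and $\bigcup_jD^jV_0$ is dense.
\end{proof}

\begin{corollary}\label{meyer}
Every integer dilation matrix $A$ has a scaling function $\varphi$ with $\hat\varphi\in C_c^\infty$ and an associated family of $q-1$ Meyer wavelets for $(\Z^n,A)$.

Given a finite group $P\subset GL_n(\Z)$ with $APA^{-1}=P$, we can take $\varphi$ to be $P$-invariant. We can also arrange that the integer translates of the wavelets are functions $\psi_\lambda$, indexed by $\lambda\in A^{-1}\Z^n\setminus\Z^n$, with $\pi(\gamma)\psi_\lambda=\psi_{\gamma\lambda}$ for all $\gamma\in\Z^n\rtimes P$.
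\end{corollary}

\begin{proof}
Let $\Gamma=\Z^n\rtimes P$, and let $X$ be the trivial line bundle with $P$ acting trivially in the fibers. If $M_k(\eta)\neq0$ for some preimage $\eta$ of $\xi$, then $(A_*M_k)(\xi)$ is a non-zero permutation representation of the stabilizer of $\xi$ in $P$. It has an invariant vector, so $M_{k+1}(\xi)=X_\xi$. Every $\xi$ has a backward orbit which enters $U$, and so $X$ drains.

Now $X$ is the permutation module of the $\Gamma$-set $\Z^n$, and $A_*X$ is that of $A^{-1}\Z^n$. Apply Theorem \ref{main} with $Y$ the permutation module of $A^{-1}\Z^n\setminus\Z^n$.
\end{proof}

We may equally take $\Gamma=\Z^5$, with $X$ the trivial line bundle and with $A$ and $Y$ the matrix and the non-free module of \cite[Section 4]{PR1}. We find that the obstruction discovered there occurs for a true scaling function, even one with $\hat\varphi\in C_c^\infty$.

\section{How many wavelets a crystallographic group needs}

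Let $\mathcal N(\Gamma,A)$ be the set of all $L$ for which $(\Gamma,A)$ has a well-localized wavelet family with $L$ members. Let $\nu$ be the order of the class $[F]$ in the group
$$K_0(C^*(\Gamma))\,/\,(A_*-1)K_0(C^*(\Gamma)).$$
Since $A_*F\cong F^q$, the number $\nu$ divides $q-1$.

\begin{theorem}\label{count}
Let $\Gamma$ and $A$ be as in Section 1, and let $L\geq1$. The following are equivalent.
\begin{enumerate}
\item[(a)] $L\in\mathcal N(\Gamma,A)$.
\item[(b)] There is a family of $L$ Meyer wavelets for $(\Gamma,A)$.
\item[(c)] There is a $\Gamma$-bundle $X$ such that $A_*X\cong X\oplus F^L$ and $X_0$ contains the trivial representation.
\end{enumerate}
The set $\mathcal N(\Gamma,A)$ contains $q-1$ and is closed under addition. It consists of multiples of $\nu$, and it contains all sufficiently large ones.
\end{theorem}

The point is that draining is automatic when the wavelet module is free. For this we need to know the characters of the fibers.

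\begin{lemma}\label{trace}
Suppose that $A_*X\cong X\oplus F^L$. If the linear part $g$ of $\gamma\in\Gamma_\xi$ is not the identity and has $1$ as an eigenvalue, then $\tr(\gamma|X_\xi)=0$.
\end{lemma}

\begin{proof}
The points of $\T^n$ fixed by $g$ form a compact group $G$ of positive dimension. For $\gamma$ with linear part $g$ put
$$\tau(\gamma)=\int_G\tr(\gamma|X_\xi)\,d\xi.$$
The numbers $\tau(t\gamma)$, for $t\in\Z^n$, give all the Fourier coefficients of the continuous integrand. So it suffices to show that $\tau=0$.

We first show that $\tau$ takes only finitely many values. Let $r$ be the order of $g$. Then $\gamma^r$ is a translation $t$ with $gt=t$. If $t\neq0$, choose $\omega\in\R^n$ with $g\cdot\omega=\omega$ and $\langle\omega,t\rangle=r$. The operator $e^{2\pi is}\gamma$ on $X_{\xi+s\omega}$ has as its $r$-th power a scalar which does not depend on $s\in\R$. By continuity its trace does not depend on $s$. Integration over $\xi$ gives $e^{2\pi is}\tau(\gamma)=\tau(\gamma)$, so $\tau(\gamma)=0$. If $t=0$, then $\gamma$ fixes a point of $\R^n$. Conjugation by $\Z^n$ does not change $\tau$ and moves that point into the unit cube, which leaves finitely many possibilities for $\gamma$.

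Choose $k\geq1$ such that $A^k$ commutes with $P$. The bundle $A_*^kX$ is the sum of $X$ and copies of $F$. Hence for $\xi\in G$
$$\tr(\gamma|X_\xi)=\sum_{\eta\in G,\;B^k\eta=\xi}\tr(\alpha^k(\gamma)|X_\eta).$$
Integrating, we get $\tau(\gamma)=c\,\tau(\alpha^k(\gamma))$, where $c>1$ is the absolute Jacobian of $B^k$ on $G$. A non-zero value of $\tau$ would thus produce infinitely many values.
\end{proof}

\begin{proof}[Proof of Theorem \ref{count}]
Clearly (b) implies (a), and (a) implies (c) by Propositions \ref{wav} and \ref{nec}. Assume (c). By Theorem \ref{main}, (b) will follow once we show that $X$ drains.

Fix a small ball, and let $M(\xi)$ be the eventual value of $M_k(\xi)$. Then $M=X\wedge A_*M$. Let $\Sigma$ be the set of points of $\T^n$ fixed by some $g\in P$ which does not have $1$ as an eigenvalue. It is finite, and $B\Sigma\subset\Sigma$. For $\xi\notin\Sigma$ the character of $X_\xi$ vanishes off $\Z^n$, by Lemma \ref{trace}. In any representation $V$ with this property, an irreducible $\rho$ has multiplicity $\dim V\dim\rho/[\Gamma_\xi:\Z^n]$. So such representations are ordered by their dimensions.

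Let $\xi\notin\Sigma$. Choose $\zeta\in\xi+\Z^n$ fixed by no element of $P$ other than $1$, and let $\xi_j$ be the image of $B^{-j}\zeta$ in $\T^n$. No $\xi_j$ lies in $\Sigma$. For large $j$ we have $\Gamma_{\xi_j}=\Z^n$, and so $M(\xi_j)=X_{\xi_j}$ by \eqref{free}. Suppose that $M(\xi_{j+1})=X_{\xi_{j+1}}$. Then $(A_*M)(\xi_j)$ contains the sum of the $X_\eta$ over the $\alpha(\Gamma_{\xi_j})$-orbit of $\xi_{j+1}$. The character of this sum vanishes off $\Z^n$, and its dimension is at least that of $X_{\xi_j}$. Hence $M(\xi_j)=X_{\xi_j}$. By descending induction $M(\xi)=X_\xi$.

Now write $X_\xi\cong M(\xi)\oplus\Delta(\xi)$, so that $\Delta$ vanishes off $\Sigma$. At each point
$$A_*M\oplus A_*\Delta\cong X\oplus F^L.$$
Suppose that $\rho$ has multiplicity $a$ in $X_\xi$ and multiplicity $b>0$ in $\Delta(\xi)$. Then it has multiplicity $a-b$ in $(A_*M)(\xi)$. Since $\rho$ occurs in $F_\xi$, its multiplicity in $(A_*\Delta)(\xi)$ exceeds $b$. Thus $\dim(A_*\Delta)(\xi)>\dim\Delta(\xi)$ wherever $\Delta(\xi)\neq0$. But the two sides have the same finite sum over $\T^n$. So $\Delta=0$, and $X$ drains.

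Taking $X=F$ in (c) gives $q-1\in\mathcal N(\Gamma,A)$. Direct sums give closure under addition, and (c) shows that $\nu$ divides $L$. Conversely, suppose that $\nu$ divides $L$, and write $L[F]=(A_*-1)([X]-i[F])$ with $i\geq0$. For all large $j$ we then have $A_*X\oplus F^j\cong X\oplus F^{j+L+i(q-1)}$. So $X\oplus F^j$ satisfies (c) for the number $L+(i+j)(q-1)$. There are only finitely many residue classes modulo $q-1$, and so all large multiples of $\nu$ occur.
\end{proof}

We now compute $\nu$. Call a virtual character of a subgroup of $P$ {\bf isolated} if it vanishes at every $g\neq1$ which has $1$ as an eigenvalue. The regular character is isolated. So the numbers $\chi(1)/|P|$, for isolated virtual characters $\chi$ of $P$, form a group $d^{-1}\Z$ for a positive integer $d=d(P)$. An isolated character restricts to a multiple of the regular character on the stabilizer of any non-zero vector. Hence $d$ divides the size of every $P$-orbit in $\R^n\setminus\{0\}$.

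\begin{theorem}\label{formula}
For all $\Gamma$ and $A$ as in Section 1, $q-1$ divides $L\,d(P)$ whenever $L\in\mathcal N(\Gamma,A)$. If $\Gamma=\Z^n\rtimes P$ and $A$ commutes with $P$, then
$$\nu=\frac{q-1}{\gcd(q-1,\,d(P))}.$$
\end{theorem}

\begin{proof}
Let $X$ be as in Theorem \ref{count}(c). Comparison of ranks shows that $X_0$ has dimension $L|P|/(q-1)$. It is a representation of $P$, and its character is isolated by Lemma \ref{trace}. This proves the first statement. Applying it to two consecutive large multiples of $\nu$, we see that $q-1$ divides $\nu d$.

Now let $\Gamma=\Z^n\rtimes P$, with $A$ commuting with $P$. Let $Q\subset P$ be a subgroup of order prime to $q$. Let $\chi$ be an isolated character of $Q$, and let $X_\chi$ be the module induced from $Q$ to $\Gamma$. By Mackey's formula $A_*X_\chi$ has one summand for each $Q$-orbit in $\Z^n/A\Z^n$. The summand for the class of $t$ is induced from a copy of its stabilizer $Q_t$, with the representation $\chi|_{Q_t}$. For $t=0$ it is $X_\chi$. If $t\notin A\Z^n$, then $\sum_{g\in Q_t}gt$ is fixed by $Q_t$, and it is non-zero because it is congruent to $|Q_t|t$ modulo $A\Z^n$. So $\chi|_{Q_t}$ is a multiple of the regular character, and the summand is free. Comparing ranks, we find
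\begin{equation}\label{mackey}
A_*X_\chi\cong X_\chi\oplus F^{(q-1)\chi(1)/|Q|}.
\end{equation}
For a virtual character the same argument gives this identity in $K_0$.

Choose an isolated virtual character $\chi$ of $P$ with $\chi(1)=|P|/d$. Let $p$ be a prime dividing $q-1$, and restrict $\chi$ to a Sylow $p$-subgroup $Q$. By \eqref{mackey}, $\nu$ divides $(q-1)[P:Q]/d$. So the exponent of $p$ in $\nu$ is at most its exponent in $(q-1)/d$. Together with $\nu\mid q-1$ and $q-1\mid\nu d$, this gives the formula.
\end{proof}

If $\chi$ is a true character containing the trivial one, then $X_\chi$ satisfies Theorem \ref{count}(c), by \eqref{mackey} and Frobenius reciprocity. For example, the $15$th roots of unity act freely on the non-zero vectors of their cyclotomic lattice in $\R^8$. So for dilation by $2$ this group has a family of $17$ Meyer wavelets, where translations alone require $255$. In low dimensions such modules give the complete answer.

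\begin{corollary}\label{low}
Let $\Gamma=\Z^n\rtimes P$ with $n\leq3$, and let $A$ commute with $P$. Define $k$ as follows. If $n=1$, let $k=|P|$. If $n=2$, let $k$ be the number of rotations in $P$, including the identity. If $n=3$, let $k=2$ when $P$ contains $-I$ or an element with eigenvalues $-1,i,-i$, and let $k=1$ otherwise. Then $\mathcal N(\Gamma,A)$ is the set of all positive multiples of $(q-1)/\gcd(q-1,k)$.
\end{corollary}

\begin{proof}
For necessity it is enough to see that $d$ divides $k$. If $n\leq2$, some non-zero vector has an orbit of size $k$. Let $n=3$. A subgroup of odd order fixes a non-zero vector, so $d$ has no odd prime factor. A Sylow $2$-subgroup $Q$ preserves a line, so some orbit has size not divisible by $4$. Thus $d\leq2$. If $k=1$, then every element of $Q$ has $1$ as an eigenvalue. Isolated characters of $P$ then have degree divisible by $|Q|$, and so $d=1$.

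For sufficiency put $k'=\gcd(q-1,k)$, which is prime to $q$. We must attain $(q-1)/k'$, and we may assume that $k'>1$. If $n\leq2$, or if $n=3$ and $-I\in P$, then $P$ has a subgroup $Q$ of order $k'$ acting freely on $\R^n\setminus\{0\}$. We use \eqref{mackey} with $\chi$ trivial. In the remaining case let $Q$ be generated by an element with eigenvalues $-1,i,-i$, and let $\chi$ be the sum of the trivial character and a faithful linear one.
\end{proof}

We end by determining when one wavelet is enough for a scalar dilation. Here $\Gamma$ need not be a semidirect product.

\begin{corollary}
Let $A=mI$ on $\R^n$, where $m\geq2$ is an integer. There is a crystallographic group $\Gamma$ with $A\Gamma A^{-1}\subset\Gamma$ and $1\in\mathcal N(\Gamma,A)$ if and only if $(n,m)$ is $(1,2)$, $(1,3)$ or $(2,2)$.
\end{corollary}

\begin{proof}
The three cases occur by Corollary \ref{low}, with $P$ cyclic of order $1$, $2$ and $3$.

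Conversely, let $1\in\mathcal N(\Gamma,A)$. By Theorem \ref{formula}, $m^n-1$ divides the size of every $P$-orbit of non-zero vectors. Choose a $P$-invariant inner product for which the shortest non-zero vectors of $\Z^n$ have length $1$, and let $\Omega$ be the set of these vectors. Then $|\Omega|$ is even and is divisible by $m^n-1$.

If $u,v\in\Omega$ are congruent modulo $2\Z^n$, then the lattice vectors $(u\pm v)/2$ have squared lengths adding up to $1$. So one of them is zero. Hence $|\Omega|\leq2(2^n-1)$, and this leaves only $(n,m)=(1,3)$ or $m=2$.

Let $m=2$. Then $|\Omega|=2(2^n-1)$, so every non-zero class modulo $2\Z^n$ meets $\Omega$. Given $u\neq\pm v$ in $\Omega$, choose $w\in\Omega$ congruent to $u+v$. The four lattice vectors $(u\pm v\pm w)/2$ have mean squared length $3/4$, so one of them is zero. Thus the inner product of $u$ and $v$ is $\pm1/2$. The $2^n-1$ symmetric tensors $u\otimes u$ therefore have a Gram matrix with $1$ on the diagonal and $1/4$ elsewhere, and so they are linearly independent. Hence $2^n-1\leq n(n+1)/2$, which gives $n\leq2$.
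\end{proof}

\begin{thebibliography}{HWW}

\bibitem[Au]{Au} P. Auscher, \emph{Solution of two problems on wavelets}, J. Geom. Anal. {\bf 5} (1995), 181--236.

\bibitem[Bo1]{Bo1} M. Bownik, \emph{A characterization of affine dual frames in $L^2(\R^n)$}, Appl. Comput. Harmon. Anal. {\bf 8} (2000), 203--221.

\bibitem[Bo2]{Bo2} M. Bownik, \emph{The construction of $r$-regular wavelets for arbitrary dilations}, J. Fourier Anal. Appl. {\bf 7} (2001), 489--506.

\bibitem[Bo3]{Bo3} M. Bownik, \emph{Meyer wavelets for rational dilations}, arXiv:2501.17448.

\bibitem[BS]{BS} M. Bownik and D. Speegle, \emph{Meyer type wavelet bases in $\R^2$}, J. Approx. Theory {\bf 116} (2002), 49--75.

\bibitem[GL]{GL} K. Guo, D. Labate, W.-Q Lim, G. Weiss and E. Wilson, \emph{Wavelets with composite dilations and their MRA properties}, Appl. Comput. Harmon. Anal. {\bf 20} (2006), 202--236.

\bibitem[HWW]{HWW} E. Hern\'andez, X. Wang and G. Weiss, \emph{Smoothing minimally supported frequency wavelets. I}, J. Fourier Anal. Appl. {\bf 2} (1996), 329--340.

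\bibitem[Le]{Le} P. G. Lemari\'e-Rieusset, \emph{Projecteurs invariants, matrices de dilatation, ondelettes et analyses multi-r\'esolutions}, Rev. Mat. Iberoamericana {\bf 10} (1994), 283--347.

\bibitem[Li]{Li} E. Lindenstrauss, \emph{Lowering topological entropy}, J. Anal. Math. {\bf 67} (1995), 231--267.

\bibitem[MT]{MT} J. MacArthur and K. F. Taylor, \emph{Wavelets with crystal symmetry shifts}, J. Fourier Anal. Appl. {\bf 17} (2011), 1109--1118.

\bibitem[Me]{Mer} K. D. Merrill, \emph{Wavelet sets for crystallographic groups}, arXiv:2005.01801.

\bibitem[MQ]{MQ} U. Molter and A. Quintero, \emph{Crystallographic multiwavelets in $L^2(\R^d)$}, arXiv:1610.09019.

\bibitem[Pa]{Pa} J. A. Packer, \emph{Projective multiresolution analyses for dilations in higher dimensions}, arXiv:math/0502557.

\bibitem[PR1]{PR1} J. A. Packer and M. A. Rieffel, \emph{Wavelet filter functions, the matrix completion problem, and projective modules over $C(\T^n)$}, arXiv:math/0107231.

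\bibitem[PR2]{PR2} J. A. Packer and M. A. Rieffel, \emph{Projective multiresolution analyses for $L^2(\R^2)$}, arXiv:math/0308132.

\bibitem[Ro]{Ro} K. R\o ysland, \emph{Symmetries in projective multiresolution analyses}, J. Fourier Anal. Appl. {\bf 14} (2008).

\end{thebibliography}
\end{document}
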